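# Attractors of the max-product algorithm on sparse random graphs: insensitive algorithms do no better than random initialization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The max-product algorithm has a fixed point for every positive distribution, but on a graph with cycles it need not converge. We ask whether a different algorithm can reach fixed points that the ordinary updates miss. We study sparse random factor graphs on $N$ variables, with a finite alphabet and bounded log compatibility functions. We call a fixed point an *attractor* if local updates along the computation tree restore it, at a rate independent of $N$, after any small constant fraction of its messages is corrupted. We call an algorithm *insensitive* if resampling one factor changes, on average, a vanishing fraction of its output; normalized polynomials of degree $o(N)$ are examples. We prove that, with high probability, every attractor located by an insensitive algorithm is recovered to any fixed accuracy by a constant number of ordinary iterations started from suitable i.i.d. messages. A version holds on every sparse, locally tree-like graph with independent compatibility functions, and both results also apply to sum-product. Consequently, the only attractors that insensitive algorithms locate in zero-field spin glasses with symmetric couplings are almost entirely tied, and they locate no frozen attractors of random constraint satisfaction problems. We show by example that neither attraction nor insensitivity can be dropped.

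**Keywords:** max-product; belief propagation; fixed points; random factor graphs; low-degree polynomials; average sensitivity; frozen variables

## 1 Introduction

Many problems in coding, statistical physics and combinatorial optimization ask for the most probable configuration of a distribution that factorizes over a sparse graph. The max-product algorithm solves this maximum a posteriori (MAP) problem on trees. On graphs with cycles, its guarantees concern fixed points: one without ties yields an assignment that is optimal within a large neighborhood (Weiss and Freeman, 2001).

Wainwright, Jaakkola and Willsky (2002) proved that fixed points exist for every positive distribution, and showed that a fixed point with ties can be useless or misleading. They closed by asking for algorithms that find fixed points more reliably than the parallel updates do. Damping, new schedules and better initializations are all natural candidates. When interactions are weak, contraction arguments show that none of them is needed (e.g., Mooij and Kappen, 2007, for sum-product). When interactions are strong, there can be exponentially many strongly attracting fixed points, none of which the ordinary iteration reaches from an uninformed start. The question is whether a cleverer algorithm can reach them.

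Statistical physics suggests that it cannot. Efficient dynamics are expected to stop in marginally stable states (Müller and Wyart, 2015), and solutions with frozen variables are conjectured to be hard to find (Zdeborová and Krzakala, 2007; Behrens et al., 2022). Frozen solutions exist in random constraint satisfaction problems (Achlioptas and Ricci-Tersenghi, 2006; Molloy, 2012), whereas the solutions found in experiments are not frozen (Maneva et al., 2007).

Rigorous barriers for local and low-degree algorithms usually rest on overlap gaps, established by a moment calculation for each model (Gamarnik and Sudan, 2017; Bresler and Huang, 2021; Gamarnik et al., 2024). The closest earlier work is that of Huang and Sellke (2025). They show that polynomials of degree $o(N)$ fail to find gapped local optima of the Sherrington–Kirkpatrick model, and obtain related results for other spin glasses. In rank-one matrix estimation, Montanari and Wein (2022) show that polynomials of constant degree do no better than approximate message-passing.

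This paper proves a single statement that covers all the sparse random models defined in Section 2, with no moment calculation and no assumption of large degree or arity. Suppose that an insensitive algorithm locates an attractor. Discard everything about the attractor except the histogram of its messages, draw new messages independently from that histogram, and run ordinary max-product. After a constant number of iterations, the attractor reappears up to a small error. Thus, for locating attractors, plain message-passing matches every insensitive algorithm, whatever its running time.

Section 3 defines attractors and insensitive algorithms, and Section 4 states and proves the main theorems. The proof uses the interpolation between independent instances of Gamarnik et al. (2024), a coupling inequality of Marton (1986), and a rewiring step in the spirit of the cavity method (Mézard and Parisi, 2003). Section 5 derives consequences for random restarts, ties and frozen variables. It also shows that local search does find nontrivial approximate fixed points of spin glasses, which therefore cannot be attractors.

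## 2 Background

We first fix notation for message-passing, and then describe the two random ensembles that we study.

### 2.1 Factor graphs and message-passing

Let $V=\{1,\dots,N\}$ index variables in a finite alphabet $\mathcal X$. There are $n$ factors, where $n/N\to\alpha\in(0,\infty)$. Factor $a$ has an arity $1\le r_a\le r$, a scope $(v(a,1),\dots,v(a,r_a))$ and a table $\theta_a:\mathcal X^{r_a}\to[0,B]$. The quantities $\mathcal X$, $r$ and $B$ are fixed, as is a common node function $\theta_0$, which is zero in all our examples. The distribution is

$$p(\mathbf x)\propto\exp\Big\{\sum_{v}\theta_0(x_v)+\sum_a\theta_a(x_{v(a,1)},\dots,x_{v(a,r_a)})\Big\}.$$

We write $\psi_a$ for the scope and table of $a$, and call $\psi=(\psi_1,\dots,\psi_n)$ an *instance*. The number of factors on which two instances differ is $\operatorname{Ham}(\psi,\psi')$.

A *slot* is a pair $e=(a,j)$, and $\mathcal S$ is the set of slots. The factor graph has one edge for each slot, joining $a$ to the *location* $v(e)$. Parallel edges count as a cycle, and distances from a slot are measured from its factor.

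Each slot carries a log message in the compact set
$$\mathcal M=\{m:\mathcal X\to[-B,0]\ \mid\ \max m=0\}.$$
With $\operatorname{osc}=\max-\min$, we use the metrics

$$\rho(m,m')=\frac{\operatorname{osc}(m-m')}{2B},\qquad d(M,M')=\frac1{|\mathcal S|}\sum_{e}\rho(M_e,M'_e).$$

Both are at most one.

For $i\ne j$, the *children* of $(a,j)$ at port $i$ are the slots $f\ne(a,i)$ with $v(f)=v(a,i)$. The parallel max-product update $F_\psi$ is

$$(F_\psi M)_{(a,j)}(x_j)=\max_{(x_i)_{i\ne j}}\Big\{\theta_a(x)+\sum_{i\neq j}\Big[\theta_0(x_i)+\sum_{f\text{ child at port }i}M_f(x_i)\Big]\Big\}-\text{const},\tag{1}$$

where the constant makes the maximum zero. Replacing the maximum over $(x_i)$ by log-sum-exp gives sum-product. In both cases the result lies in $\mathcal M$, and

$$\rho\big((F_\psi M)_e,(F_\psi M')_e\big)\le\sum_{f\text{ child of }e}\rho(M_f,M'_f).\tag{2}$$

Unless stated otherwise, $F$ denotes either update. The log pseudo-max-marginal at $v$ is $\theta_0+\sum_{v(e)=v}M_e$, and $v$ is *tied* if this function has several maximizers.

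The depth-$k$ *computation tree* of $e$ has root $e$ at depth zero and is obtained by taking children $k$ times. It records the slots, their grouping into ports and the tables of their factors. It does not record the names of variables.

### 2.2 Random ensembles

We write "w.h.p." for "with probability tending to one as $N\to\infty$". A sequence of factor graphs is *locally tree-like* if, for each $R$, the ball of radius $R$ around a uniform slot is w.h.p. a tree. It is *sparse* if, for each $R$ and $\eta>0$, there is a $\tau>0$ such that w.h.p.:

> **(S)** For every set $Z$ of at most $\tau N$ vertices of the factor graph, at most $\eta|\mathcal S|$ slots lie within distance $R$ of $Z$.

Graphs of bounded degree are sparse. In each of our two ensembles, the factors $\psi_a$ are independent, and their joint law is denoted by $\mu$.

- **Random-graph ensemble.** All arities equal $r$. The locations are independent and uniform in $V$. The tables are independent of the locations and i.i.d. from a fixed law, which may be a point mass.
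- **Fixed-graph ensemble.** The factor graphs form a deterministic sequence that is sparse and locally tree-like. The tables are independent, with arbitrary laws.

It is standard that neighborhoods in the first ensemble converge, in empirical frequency, to a Galton–Watson tree with Poisson$(\alpha r)$ variable degrees. The ensemble is therefore locally tree-like. It is also sparse. Indeed, for large $L$, w.h.p. all but $\eta|\mathcal S|/2$ slots have at most $L$ slots within distance $2R$, and each vertex is within distance $R$ of at most $L$ such slots.

**Lemma 1 (Continuity).** *In either ensemble, for every $K$ and $\eta>0$ there are $\tau>0$ and $C<\infty$ such that w.h.p. $\psi$ has the following properties.*

*(a) Whenever $\operatorname{Ham}(\psi,\psi')\le\tau N$, the depth-$K$ computation trees in $\psi$ and $\psi'$ agree for all but $\eta|\mathcal S|$ slots.*

*(b) For all $M,M'$ and $j\le K$, we have $d(F_\psi^jM,F_\psi^jM')\le\eta+C\,d(M,M')$.*

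*Proof.* See Appendix A. □

## 3 Attractors and insensitive algorithms

This section introduces the two hypotheses of our theorems. One concerns the fixed point being sought, and the other the algorithm that seeks it.

### 3.1 Attractors

A *rule of depth $k$* is a map $(\psi,M)\mapsto\Phi_\psi M\in\mathcal M^{\mathcal S}$ whose entry at $e$ is a continuous function of the tables and messages on the depth-$k$ computation tree of $e$. This function may depend on $N$, on the shape of the tree and on the names of its slots.

The iterate $F^k$ is such a rule, and so are $k$ damped iterations. Another example is any prescribed schedule of updates whose chains of dependence have length at most $k$. On a fixed graph, this includes boundedly many rounds of tree reparameterization on subtrees of bounded size.

For the rest of the paper, fix a radius $\delta>0$, a sequence $\omega_k\to0$, and a rule $\Phi^k$ of depth $k$ for each $k$. Neither $\delta$ nor $\omega_k$ depends on $N$.

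**Definition 1.** A message vector $M$ is an *attractor of order $\ell$* for $\psi$ if $d(F_\psi M,M)\le1/\ell$ and

$$d(M',M)\le\delta\quad\Longrightarrow\quad d(\Phi^k_\psi M',M)\le\omega_k\qquad\text{for all }k\le\ell.\tag{3}$$

An attractor of order $\infty$ is an exact fixed point that attracts a ball of radius $\delta$. Finite order is a weaker requirement, and allows for a small fraction of messages that never settle. The radius may be arbitrarily small, and the rate arbitrarily slow.

**Example 1 (Exponentially many attractors).** Take a uniformly random simple factor graph with variable degree 21 and factor degree 42. It is w.h.p. locally tree-like. We use two standard facts (Richardson and Urbanke, 2008, Chapters 3 and 8), both valid w.h.p.:

- Its incidence matrix has full row rank over $\mathbb F_2$, the variable degree being odd.
- For some constant $\gamma\in(0,1)$, every set $Z$ of at most $\gamma N$ variables has at least $0.95\cdot21|Z|$ neighboring factors.

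Fix such graphs. Let $\mathcal X=\{\pm1\}$ and $\theta_a=\mathbb 1[\prod_i x_i=J_a]$, with independent uniform signs $J_a$. By the first fact, exactly $2^{N/2}$ configurations satisfy every factor.

Represent a message by $u=m(1)-m(-1)\in[-1,1]$, and let $h_i$ be the sum of the messages at port $i$. Max-product then reads
$$u_{(a,j)}\leftarrow J_a\prod_{i\ne j}\operatorname{sgn}(h_i)\cdot\min\{1,\min_{i\neq j}|h_i|\}.$$
For each satisfying $\mathbf x$, the messages $u_e=x_{v(e)}$ form a fixed point without ties. We claim that it is an attractor of order $\infty$, with $\Phi^k=F^k$, $\delta=\gamma/264$ and $\omega_k=2^{-k}$.

Call $v$ *bad* if $\sum_{v(e)=v}|u_e-x_v|>19$. Within distance $\delta$ of the fixed point, at most $3\delta N$ variables are bad. An updated message is exactly correct unless another variable of its factor is bad. Let $Z$ and $Z'$ be the bad sets before and after an update. Each variable of $Z'$ has at least ten factors that contain another variable from $Z$. Hence $|Z'|\le87|Z|$, and $|Z\cup Z'|\le\gamma N$.

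By the second fact, at most $2.1|Z\cup Z'|$ edges join $Z\cup Z'$ to factors having two or more neighbors in that set. Thus $10|Z'|\le2.1(|Z|+|Z'|)$, which gives $|Z'|\le|Z|/2$. After $k$ updates, the fraction of incorrect messages is at most $41\cdot3\delta\cdot2^{1-k}\le2^{-k}$. □

### 3.2 Insensitive algorithms

An algorithm is a sequence of measurable maps $A(\psi,U)\in\mathcal M^{\mathcal S}$, where $U$ is independent internal randomness. We place no limit on running time. We say that $A$ *locates* $M$ if $d(A(\psi,U),M)\le\delta/10$.

The following is a form of sublinear average sensitivity (cf. Varma and Yoshida, 2021). Let $\psi^{(a)}$ be $\psi$ with factor $a$ resampled.

**Definition 2.** The algorithm $A$ is *insensitive* if

$$s:=\frac1n\sum_a s_a\to0,\qquad\text{where } s_a=\mathbb E\,d\big(A(\psi,U),A(\psi^{(a)},U)\big).$$

**Example 2.** (a) *Low-degree algorithms.* Let $f(\psi)\in\mathbb R^{\mathcal S\times\mathcal X}$ be a sum of functions that each depend on at most $D$ factors, normalized so that $\mathbb E\|f\|^2=O(N)$. Convert $f$ to messages by subtracting the maximum in each slot and clipping at $-B$. The Efron–Stein decomposition gives
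$$\sum_a\mathbb E\|f(\psi)-f(\psi^{(a)})\|^2\le2D\,\mathbb E\|f\|^2.$$
Therefore $s=O(\sqrt{D/N})$, and the algorithm is insensitive whenever $D=o(N)$.

(b) *Sublinear queries.* Suppose that each output message is computed by adaptively reading $Q$ factors on average. A message can change only if the resampled factor is read, so $s\le Q/n$. On a fixed graph of bounded degree, this covers every distributed algorithm with $c\log N$ rounds, for small $c$.

(c) *Bounded rounds.* By (S), any distributed algorithm with a bounded number of rounds is insensitive in both ensembles. □

## 4 Attractors located by insensitive algorithms

We now state the main results and prove them in three steps. First, we join two almost independent instances by a path along which the algorithm always succeeds. Second, we show that local updates can follow the attractor along this path. Third, we use the tree structure to detach the resulting messages from the instance.

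### 4.1 Main results

Let $\sigma(e)$, for $e\in\mathcal S$, be independent uniform slots, and put $(M\circ\sigma)_e=M_{\sigma(e)}$. The entries of $M\circ\sigma$ are i.i.d. draws from the histogram of $M$.

**Theorem 1 (Recovery from the histogram).** *Consider a random-graph ensemble. For every $\epsilon>0$ there are integers $K$ and $\ell$ such that the following holds for every insensitive algorithm $A$. With high probability, every attractor $M$ of order $\ell$ that $A$ locates satisfies*

$$\mathbb E_\sigma\, d\big(F_\psi^K(M\circ\sigma),M\big)<\epsilon.\tag{4}$$

The constants depend on $\epsilon$, $\delta$, $(\omega_k)$ and the ensemble, but not on $A$ or $N$. Inequality (4) is a finite-graph form of the property that Aldous and Bandyopadhyay (2005) call endogeny.

A fixed graph need not be homogeneous, so the initialization must be allowed to depend on the graph. It still needs no knowledge of the tables.

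**Theorem 2 (Initialization independent of the instance).** *Consider a fixed-graph ensemble. For every $\epsilon>0$ there are integers $K$ and $\ell$ with the following property. Suppose that an insensitive algorithm locates an attractor $M$ of order $\ell$ on an event $G$ whose probability is bounded away from zero. Then the pair $(\psi,M)$, conditioned on $G$, can be coupled with an instance $\xi\sim\mu$ and a message vector $W$ independent of $\xi$, in such a way that*

$$\mathbb E\operatorname{Ham}(\psi,\xi)=o(N)\qquad\text{and}\qquad\mathbb E\,d(F_\xi^KW,M)\le\epsilon\quad\text{for large }N.$$

We prove both theorems together. Choose constants in the following order.

1. Take $k$ with $\omega_k\le\min\{\delta/8,\epsilon/10\}$.
2. Take $\tau$ from Lemma 1(a), for depth $k$ and tolerance $\delta/4$. Fix an integer $J>\alpha/\tau$, and put $K=Jk+1$.
3. Put $\eta=\epsilon/(20(K+1))$, and take $C$ from Lemma 1(b) for $K$ and $\eta$.
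4. Take $k'$ and $\ell\ge\max\{k,k'\}$ with $C\omega_{k'}+KC/\ell\le\epsilon/20$.

If Theorem 1 fails, then along a subsequence $A$ locates an attractor violating (4) with probability bounded away from zero. In that case, let $G$ be this event. For either theorem, remove from $G$ the event of vanishing probability on which one of the two applications of Lemma 1 fails.

We thus have a set $G$ of *states* $z=(\psi,U)$, with $\mathbb P(G)\ge p>0$, and an attractor $M(z)$ for each $z\in G$. The attractor can be chosen measurably, since the conditions on it are closed and $\mathcal M^{\mathcal S}$ is compact. Write $\mathbb P_G$ for the conditional law on $G$.

### 4.2 A path of successful instances

Choose $m\to\infty$ with $m=o(n)$ and $ms\to0$. Split the factors into $T=\lceil n/m\rceil$ blocks $B_1,\dots,B_T$ of size at most $m$.

**Lemma 2 (Successful path).** *There are jointly distributed states $z^t=(\psi^t,U)$, for $0\le t\le T$, and an instance $\xi$, such that:*

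*(a) each $z^t$ has law $\mathbb P_G$;*

*(b) $\psi^t$ and $\psi^{t-1}$ differ only in $B_t$, and $d(A(z^t),A(z^{t-1}))\le\delta/10$;*

*(c) $\xi$ has law $\mu$ and is independent of $z^0$, and $\mathbb E\operatorname{Ham}(\psi^T,\xi)=o(N)$.*

*Proof.* Draw $z^0\sim\mathbb P_G$. At step $t$, form a proposal $y$ by resampling block $B_t$ of $z^{t-1}$, conditionally on remaining in $G$. Put $z^t=y$ if $d(A(y),A(z^{t-1}))\le\delta/10$, and otherwise put $z^t=z^{t-1}$. The pair $(z^{t-1},y)$ is exchangeable and the acceptance test is symmetric. This proves (a) and (b).

Let $g_t$ be the conditional probability of $G$ given $U$ and the factors outside $B_t$. Then

$$\mathbb E_G[1/g_t]\le1/p,\qquad\mathbb P_G(g_t<\gamma)\le\gamma/p\quad\text{for all }\gamma>0.\tag{5}$$

We use the inequality of Marton (1986): a law with relative entropy $H$ with respect to a product measure on $m$ coordinates can be coupled with that measure so that at most $\sqrt{mH/2}$ coordinates differ on average.

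Given the past, the proposed block has relative entropy $\log(1/g_t)$ with respect to its unconditioned law. Draw it jointly with a block $\xi_{B_t}$ from Marton's coupling. Each $\xi_{B_t}$ then has the unconditioned law whatever the past, so $\xi\sim\mu$ is independent of $z^0$. By (5) and Jensen's inequality, the proposed block differs from $\xi_{B_t}$ in at most $\sqrt{(m/2)\log(1/p)}$ factors on average.

It remains to count rejections. By the triangle inequality, resampling $B_t$ without conditioning moves the output by at most $\sum_{a\in B_t}s_a$ on average. On the event $g_t\ge\gamma$, the pair $(z^{t-1},y)$ has density at most $1/(p\gamma)$ with respect to such an unconditioned pair. Step $t$ is therefore rejected with probability at most

$$\frac\gamma p+\frac{10}{\delta p\gamma}\sum_{a\in B_t}s_a.$$

Each rejection affects at most $m$ factors, and $mT\le2n$. Hence

$$\frac1n\,\mathbb E\operatorname{Ham}(\psi^T,\xi)\le\sqrt{\frac{2\log(1/p)}m}+\frac{2\gamma}p+\frac{10ms}{\delta p\gamma}.$$

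The right side tends to zero for $\gamma=\sqrt{ms}+1/m$. □

### 4.3 Tracking the attractor

Write $M^t=M(z^t)$. Lemma 2(b) gives $d(M^t,M^{t-1})\le3\delta/10$, but the path has an unbounded number of steps. Attraction reduces these to a constant number.

Since $J>\alpha/\tau$ and $m=o(n)$, we can choose $0=t_0<\dots<t_J=T$ so that the blocks between successive checkpoints contain at most $\tau N$ factors. For any instance $\zeta$, let $\zeta[j]$ be the hybrid that agrees with $\zeta$ on $B_1,\dots,B_{t_j}$ and with $\psi^0$ elsewhere. Define

$$X(\zeta)=\Phi^k_{\zeta[J]}\cdots\Phi^k_{\zeta[1]}M^0,\qquad Y(\zeta)=\Phi^{k'}_\zeta X(\zeta).\tag{6}$$

These two maps depend on the path only through $z^0$.

**Lemma 3 (Tracking).** *Almost surely, $d(X(\psi^T),M^T)\le\omega_k$ and $d(Y(\psi^T),M^T)\le\omega_{k'}$.*

*Proof.* Fix $j$ and put $c=t_{j-1}$. We show by induction that $d(M^c,M^t)\le\delta/2$ for $c\le t\le t_j$. If this holds at $t-1$, then $d(M^c,M^t)\le\delta/2+3\delta/10<\delta$. Apply (3) at both $M^c$ and $M^t$, and apply Lemma 1(a) to $\psi^c$:

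$$\begin{aligned}d(M^c,M^t)&\le d(M^c,\Phi^k_{\psi^c}M^c)+d(\Phi^k_{\psi^c}M^c,\Phi^k_{\psi^t}M^c)+d(\Phi^k_{\psi^t}M^c,M^t)\\&\le\omega_k+\delta/4+\omega_k\le\delta/2.\end{aligned}$$

A vector within $\omega_k$ of $M^{t_{j-1}}$ is therefore within $\delta$ of $M^{t_j}$, and $\Phi^k_{\psi^{t_j}}$ brings it within $\omega_k$ of $M^{t_j}$. Each block changes at most once, so $\psi^T[j]=\psi^{t_j}$. Induction on $j$ gives the first claim, and one more use of (3) gives the second. □

From now on, write $\psi=\psi^T$ and $M=M^T$. We next transfer these estimates from $\psi$ to $\xi$.

Let $\mathcal H$ be the given graph in the fixed-graph ensemble. In the random-graph ensemble, let $\mathcal H$ join each factor to its $r$ variables in $\psi^0$ and also to its $r$ variables in $\xi$. The law of $(\psi^0,\xi)$ has density at most $1/p$ with respect to $\mu\otimes\mu$, under which $\mathcal H$ is a random factor graph of arity $2r$. In both cases, then, $\mathcal H$ is sparse and locally tree-like.

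Let $Z$ consist of the factors on which $\psi$ and $\xi$ differ, together with their variables in both instances. Then $\mathbb E|Z|=o(N)$. Replacing $\xi$ by $\psi$ in $X$, $Y$ or $F^K$ changes only entries within bounded $\mathcal H$-distance of $Z$. By (S), these form an expected $o(1)$ fraction of the entries. In particular,

$$\mathbb E\,d(X(\xi),M)\le\epsilon/10+o(1),\qquad\mathbb E\,d(Y(\xi),M)\le\omega_{k'}+o(1).\tag{7}$$

Lemma 1(b) and telescoping give $d(F^K_\psi M,M)\le K(\eta+C/\ell)$. Hence

$$\mathbb E\,d(F_\xi^KY(\xi),M)\le\eta+C\omega_{k'}+K(\eta+C/\ell)+o(1)\le\epsilon/10+o(1).$$

Combining this with (7), we obtain

$$\mathbb E\,d\big(X(\xi),F^K_\xi Y(\xi)\big)\le\epsilon/5+o(1).\tag{8}$$

### 4.4 Detaching the initial messages

The entry $X(\xi)_e$ looks fewer than $K$ levels below $e$. The entries of $Y(\xi)$ used by $F^K$ sit at depth $K$, and they look only farther down. We can therefore replace them without affecting the comparison in (8).

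**Lemma 4 (Decoupling).** *In the fixed-graph ensemble, let $W=Y(\xi')$ with $\xi'\sim\mu$. In the random-graph ensemble, let $W=Y(\xi)\circ\sigma$. Here $\xi'$ and $\sigma$ are independent of everything else. Then*

$$\mathbb E\,d\big(X(\xi),F_\xi^KW\big)=\mathbb E\,d\big(X(\xi),F_\xi^KY(\xi)\big)+o(1).$$

*Proof.* Let $e$ be a uniform slot, and fix a constant $R>2(2K+k')$.

*Fixed graph.* Condition on $z^0$ and $e$. Suppose that the ball of radius $R$ around $e$ is a tree, as is true w.h.p. The entry $X(\xi)_e$ and the function $W\mapsto(F_\xi^KW)_e$ involve only tables at depths less than $K$. This function reads $W$ only at depth $K$. The entries of $Y(\xi)$ at depth $K$ involve only tables at depths $K$ and greater. The two groups of tables are independent, so taking the second group from $\xi'$ leaves the joint law unchanged.

*Random graph.* Consider the depth-$K$ computation tree of $e$ in $\xi$. Call its slots at depth $K$ *leaves*. Call the factors of its other slots, and the variables at their ports, *internal*. Let $E$ be the event that:

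- no internal factor or internal variable occurs twice in the tree;
- no leaf belongs to an internal factor;
- the slots $\sigma(f)$, for leaves $f$, are distinct, are not leaves, and belong to no internal factor.

The size of the tree is bounded in probability, so $E$ holds w.h.p.

On $E$, form $\tilde\xi$ by exchanging the locations of $f$ and $\sigma(f)$ for every leaf $f$. Every slot at an internal variable is a leaf or belongs to an internal factor, so no $\sigma(f)$ was located at an internal variable. The tree of $e$ in $\tilde\xi$ therefore has the same internal part, with each leaf $f$ replaced by $\sigma(f)$.

Exchanging locations preserves $\mu$. The reverse exchange also satisfies $E$, and it is selected with the same probability, because the number of leaves is unchanged. Thus, given $z^0$ and $e$,

$$\mathbb E[h(\xi)\mathbb 1_E]=\mathbb E[h(\tilde\xi)\mathbb 1_E]\quad\text{for every bounded measurable }h.\tag{9}$$

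The slots $\sigma(f)$ are uniform, and $\mathcal H$ is sparse and locally tree-like. So w.h.p. the balls of radius $R$ in $\mathcal H$ around $e$ and around these slots are disjoint trees. We claim that in this case

$$X(\tilde\xi)_e=X(\xi)_e,\qquad Y(\tilde\xi)_{\sigma(f)}=Y(\xi)_{\sigma(f)}\quad\text{for every leaf }f.\tag{10}$$

Evaluating an entry of (6) explores only non-backtracking walks in $\mathcal H$. For $X(\xi)_e$, each walk passes through at most $Jk=K-1$ variables. It therefore reaches neither a leaf nor the variable at which a leaf is located. For $Y(\xi)_{\sigma(f)}$, the walks leave the factor of $\sigma(f)$ through its other ports. They never read the location of $\sigma(f)$ or visit that variable, and all other changes lie outside the ball. Neither exploration sees the exchange, which proves (10).

It follows that $(F^K_{\tilde\xi}Y(\tilde\xi))_e=(F^K_\xi W)_e$. The lemma now follows from (9), with $h(\zeta)=\rho\big(X(\zeta)_e,(F_\zeta^KY(\zeta))_e\big)$. □

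*Proof of Theorems 1 and 2.* Lemma 4, together with (7) and (8), gives

$$\mathbb E\,d(F_\xi^KW,M)\le3\epsilon/10+o(1).\tag{11}$$

In the fixed-graph ensemble, $W$ is a function of $(z^0,\xi')$, and so is independent of $\xi$. With Lemma 2(c), this proves Theorem 2.

In the random-graph ensemble, (7) gives $\mathbb E\,d(M\circ\sigma,W)\le\omega_{k'}+o(1)$. Replace $F^K_\xi$ by $F^K_\psi$ in (11), at a cost of $o(1)$, and apply Lemma 1(b):

$$\mathbb E\,d\big(F^K_\psi(M\circ\sigma),M\big)\le\eta+C\omega_{k'}+3\epsilon/10+o(1)\le2\epsilon/5+o(1).$$

But $z^T$ lies in $G$, where (4) fails, so the left side is at least $\epsilon$. This contradiction proves Theorem 1. □

## 5 Consequences

We first turn Theorem 1 into a statement about a linear-time procedure. We then derive two hardness results, and finally examine the role of attraction.

### 5.1 Random restarts

For a law $\nu$ on $\mathcal M$, let $W^\nu$ have i.i.d. entries with law $\nu$, independent of the instance.

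**Corollary 1 (Finitely many initializations suffice).** *In a random-graph ensemble, for every $\epsilon>0$ there are $K$, $\ell$ and a finite set $\mathcal N$ of laws with the following property. For every insensitive algorithm, w.h.p. every attractor $M$ of order $\ell$ that it locates satisfies*
$$\min_{\nu\in\mathcal N}\ \mathbb E_{W^\nu}\,d(F_\psi^KW^\nu,M)\le\epsilon.$$

*Proof.* Apply Theorem 1 with $\epsilon/3$, and take $C$ from Lemma 1(b) with tolerance $\epsilon/3$. The laws on the compact space $\mathcal M$ have a finite $\epsilon/(3C)$-net $\mathcal N$ in transportation distance. Choose $\nu\in\mathcal N$ nearest to the histogram of $M$, and couple $W^\nu$ with $M\circ\sigma$ entry by entry. □

**Remarks:** Suppose that $\Phi^k=F^k$ and that $M$ has order $\infty$. By Markov's inequality, the run from the best $W^\nu$ enters the ball of radius $\delta$ with probability at least $1-\epsilon/\delta$. It then converges exactly to $M$. In the other direction, $K$ iterations from $W^\nu$ form an insensitive algorithm, so the procedure belongs to the class that it matches.

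### 5.2 Ties in spin glasses

Let $\mathbf 0$ denote the vector of constant messages. When $\theta_0=0$, every variable is tied at $\mathbf 0$.

**Corollary 2 (Ties are unavoidable).** *Consider a fixed-graph ensemble with $\mathcal X=\{\pm1\}$, $\theta_0=0$, arities at least two, and tables $\theta_a=B/2+J_a\prod_i x_i$. Suppose that the couplings $J_a\in[-B/2,B/2]$ are independent and symmetric. For every $\epsilon>0$ there is an $\ell$ such that, for every insensitive algorithm, w.h.p. every attractor $M$ of order $\ell$ that it locates has $d(M,\mathbf 0)<\epsilon$.*

*Proof.* Suppose not, and let $G$ be the exceptional event along a subsequence. Take $C$ from Lemma 1(b), for one step and tolerance $\epsilon/8$. Apply Theorem 2 with accuracy $\epsilon'=\epsilon/(8(C+2))$, increasing $\ell$ if needed so that $\ell\ge8/\epsilon$. With Lemma 1, this gives

$$\mathbb E\,d(F^K_\xi W,M)\le\epsilon',\qquad\mathbb E\,d(F_\xi^{K+1}W,M)\le\epsilon/4+C\epsilon'+o(1).$$

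In the coordinate $u=m(1)-m(-1)$, the update is odd in $J_a$ and in the sum of the messages at each port. Fix $W$, and fix a slot $e$ whose ball of radius $2K+2$ is a tree. Let $u$ and $u'$ be its entries in $F_\xi^KW$ and $F^{K+1}_\xi W$.

Mark $e$. For each marked slot of depth less than $K$, mark all its children at one chosen port. Now negate the couplings of the marked slots at depth $K$. This negates $u'$, leaves $u$ unchanged, and preserves the law of $\xi$. Consequently
$$\mathbb E|u|\le\tfrac12\mathbb E\big(|u-u'|+|u+u'|\big)=\mathbb E|u-u'|.$$
Averaging over $e$ and $W$ yields $\mathbb E\,d(M,\mathbf 0)\le(C+2)\epsilon'+\epsilon/4+o(1)<\epsilon$, a contradiction. □

The conclusion says that the average absolute log ratio of the pseudo-max-marginals is $O(\epsilon)$. It holds even if the algorithm uses unlimited preprocessing of the graph.

Corollary 2 applies to Example 1, whose $2^{N/2}$ attractors each yield a MAP configuration and have $d(M,\mathbf 0)=1/2$. No insensitive algorithm locates one, although Gaussian elimination does. Some restriction on the algorithm is therefore necessary.

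### 5.3 Frozen variables

Consider max-product on a random-graph ensemble with $\theta_0=0$, $B=1$, and tables that are indicators of constraints. Random $r$-SAT and graph coloring are examples. Say that a message $m$ *excludes* $x$ if $m(x)=-1$. Call $M$ *$\beta$-frozen* if:

- all its messages take values in $\{0,-1\}$;
- each value in $\mathcal X$ is excluded by at least $\beta|\mathcal S|$ messages;
- at each variable, some value is excluded by no incoming message.

Fixed points of this kind are conflict-free systems of warnings. They are the message form of the frozen cores studied by Maneva et al. (2007).

**Corollary 3 (Frozen attractors are hard to locate).** *For any such ensemble and any $\beta>0$, there is an $\ell$ such that every insensitive algorithm locates a $\beta$-frozen attractor of order $\ell$ with probability tending to zero.*

*Proof.* Put $q=|\mathcal X|$, $\lambda=\alpha r$ and $c=e^{-\lambda}(\lambda\beta/2)^q/q!$. Apply Corollary 1 with $\epsilon<\min\{\beta/16,\,c/(8\lambda)\}$.

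For each $\nu\in\mathcal N$, let $\hat M=F_\psi^KW^\nu$. By convergence to the Galton–Watson tree, the messages of $\hat M$ entering a variable are asymptotically a Poisson$(\lambda)$ number of independent draws from some law $\hat\nu$. The corresponding empirical frequencies converge in probability, simultaneously for the finitely many $\nu$.

Suppose that the corollary fails. Then, with probability bounded away from zero along a subsequence, some $\hat M$ lies within $2\epsilon$ of a $\beta$-frozen $M$. Call $e$ *mismatched* if $\{x:\hat M_e(x)<-1/2\}$ differs from the set that $M_e$ excludes. Such a slot has $\rho(\hat M_e,M_e)\ge1/4$, so at most $8\epsilon|\mathcal S|$ slots are mismatched.

It follows that $\hat\nu\{m:m(x)<-1/2\}\ge\beta/2$ for every $x$. At least $(c-o(1))N$ variables then receive, for every $x$, a message with $\hat M_e(x)<-1/2$. Each of them has a mismatched slot, since $M$ leaves it some value. Hence $c\le8\epsilon\lambda+o(1)$, a contradiction. □

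The corollary holds at every density and every arity, including 3-SAT and 3-coloring.

### 5.4 The role of attraction

Corollary 2 becomes false if condition (3) is removed from Definition 1. The next result makes quantitative the link between locally optimal configurations and fixed points used by Mézard and Parisi (2003).

**Proposition 1 (Fixed points from local search).** *Let $\Delta\ge3$. Consider max-product on $\Delta$-regular graphs of girth tending to infinity, with $\theta_{st}=\mathbb 1[x_sx_t=J_{st}]$ and independent uniform signs. There is a $c>0$ such that, for every $\eta>0$, a randomized distributed algorithm with a bounded number of rounds outputs messages $M$ with the following properties for large $N$:*

*(a) $\mathbb E\,d(F_\psi M,M)\le\eta$;*

*(b) on average, at least $cN$ nodes have a log pseudo-max-marginal ratio of absolute value at least one.*

*Proof.* See Appendix B. □

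This algorithm is insensitive, and its output stays away from $\mathbf 0$ with probability bounded below. By Corollary 2, w.h.p. such an output is not an attractor of high order. This is one precise sense in which local search ends in states that are not robustly stable.

## 6 Discussion

We have addressed the search for better max-product algorithms in an average-case setting. On sparse random graphs, an insensitive algorithm can locate an attractor only if ordinary iteration from i.i.d. messages also comes close to it. This remains true when the attraction is supplied by damping or by another local schedule. The same theorems explain why ties persist in spin glasses, and establish the freezing barrier for attractors against insensitive algorithms.

The results have three limitations. First, they do not cover sensitive algorithms, which may include message-passing run for very many iterations. Second, the rule in Definition 1 must have bounded depth and follow the computation tree, so it cannot be an update on a whole spanning tree. Third, we have not shown that the cores of any particular $r$-SAT or coloring ensemble are attractors, and Corollary 3 says nothing about cores that are not.

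The main remaining question concerns fixed points that are not attractors. Proposition 1 produces approximate ones in which a constant fraction of the nodes is untied. We do not know whether an insensitive algorithm can bring that fraction close to one.

## A Proof of Lemma 1

(a) Let $Z$ contain the changed factors and their variables in both instances, so that $|Z|\le(2r+1)\operatorname{Ham}(\psi,\psi')$. A slot at distance greater than $2K$ from $Z$ in $\psi$ has the same computation tree in both instances. The claim follows from (S).

(b) We first treat one step. Take $\tau$ from (S), for distance two and tolerance $\eta/2$, and suppose that $d(M,M')\le\kappa$. Let $Z$ contain the variables of degree greater than $L$, and the factors having a slot with $\rho(M_e,M'_e)>\sqrt\kappa$. Then $|Z|\le(1/L+\sqrt\kappa)|\mathcal S|$, which is at most $\tau N$ for large $L$ and small $\kappa$.

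A slot at distance greater than two from $Z$ has at most $rL$ children, each with discrepancy at most $\sqrt\kappa$. By (2),
$$d(F_\psi M,F_\psi M')\le\eta/2+rL\sqrt\kappa,$$
which is at most $\eta$ for small $\kappa$.

Applying this statement $K$ times gives a $\kappa>0$ such that $d(M,M')\le\kappa$ implies $d(F^j_\psi M,F_\psi^jM')\le\eta$ for all $j\le K$. Since $d\le1$, we may take $C=1/\kappa$. □

## B Proof of Proposition 1

Fix an integer $k$. Given a configuration $\mathbf x$, call a node *settled* if no change within distance $k$ of it increases the number of satisfied edges. Let $N_0$ be the number of unsettled nodes, and let $L$ be the size of a ball of radius $2k+1$.

In each round, activate every node with probability $1/L$. An active unsettled node with no other active node within distance $2k+1$ optimizes its ball of radius $k$. No edge joins two such balls, so the gains add. The expected gain in a round is at least $\mathbb E N_0/(3L)$, while the total gain is at most $\Delta N/2$. Stopping at a uniformly chosen one of $I$ rounds therefore gives $\mathbb EN_0/N\le3L\Delta/(2I)$, which we can make as small as we wish.

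Use the coordinate $u=m(1)-m(-1)$. Start max-product from $u^0_{s\to t}=J_{st}x_s$, and output $u^j$ for a uniform $j\in\{0,\dots,k-1\}$. For the analysis, relabel the states so that $\mathbf x\equiv1$. Put

$$h^j_{s\to t}=\sum_{s'\ne t}u^j_{s'\to s},\qquad b^j_s=\sum_{s'}u^j_{s'\to s},$$

with sums over the neighbors $s'$ of $s$. Then $u^{j+1}_{s\to t}$ equals $J_{st}$ times $h^j_{s\to t}$ clipped to $[-1,1]$. All these numbers are integers.

Suppose that $s$ is settled, $j\le k$, and the girth is large. By dynamic programming, $h^j_{s\to t}+J_{st}$ is the least loss from a change that flips $s$ and otherwise alters only nodes within distance $j$ of $s$, on the side away from $t$. It is therefore nonnegative. In the same way, $b^j_s\ge0$. The update thus reduces to

$$u^{j+1}_{s\to t}=\min\{J_{st},h^j_{s\to t}\}.\tag{12}$$

The same formula holds $i$ levels down the computation tree whenever $j\le k-i$. It is monotone, and $u^0=J$. Hence $u^j_{s\to t}$ is nonincreasing for $j\le k$, and its total decrease is at most two. This gives $\mathbb E\,d(F_\psi M,M)\le1/k+\mathbb EN_0/N$, which proves (a).

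For (b), sum $u^{j+1}_{s\to t}+u^j_{t\to s}$ over all ordered pairs of neighbors. The sum equals $\sum_s(b_s^{j+1}+b_s^j)$, which is at least $-2\Delta N_0$. When both endpoints are settled, (12) shows that the summand is at most $b_s^j$ on a satisfied edge, and equals $-2$ on an unsatisfied one. At most $2\Delta N_0$ pairs have an unsettled endpoint. If $n_-$ edges are unsatisfied, we obtain

$$\Delta\sum_s|b_s^j|\ge4n_--10\Delta N_0.$$

There are $\Delta N/2\ge3N/2$ independent signs and only $2^N$ configurations. A union bound gives a constant $c_0>0$ such that w.h.p. every configuration has $n_-\ge c_0N$. Since $|b_s^j|\le\Delta$, at least $(4c_0N-10\Delta N_0)/\Delta^2$ nodes then have $|b^j_s|\ge1$. For large $I$, this proves (b) with $c=c_0/\Delta^2$. □
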